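\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[First Order Error Estimates for Optimal Transport]{Weak Stability and First Order Error Estimates for Optimal Transport Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Nochetto showed that discrete optimal transport plans converge with rate $O(h^{1/2})$ whenever the exact map from $\mu$ to $\nu$ is Lipschitz. Under the same regularity assumption, we prove a stability estimate in which the perturbation of $\nu$ is measured in a distance $\Delta\le W_2$. We then show that every measure $\nu$ on $\R^d$ with a finite moment of order $p>2$ has an approximation with $\lceil h^{-d}\rceil$ atoms whose error in $\Delta$ is $O(h^2)$. This approximation does not depend on $\mu$, and it leads to the optimal rate $O(h)$ for semi-discrete and fully-discrete schemes in every dimension. Neither uniform convexity of the potential, nor density bounds, nor compact supports are required. On Cartesian grids, in contrast, the rate $O(h^{1/2})$ cannot be improved.
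\end{abstract}

\maketitle

\section{Introduction}
A common way to solve an optimal transport problem (OT) is to replace one or both measures by sums of Dirac masses. This paper determines the order of accuracy that can be guaranteed with a given number of masses when the exact map is only known to be Lipschitz. We first fix the notation, and then review the available estimates and describe ours.

\subsection{Optimal Transport with Quadratic Cost}
Let $P_p(\R^d)$ be the set of probability measures with finite moment of order $p$, and let $\Pi(\mu,\nu)$ be the set of transport plans with marginals $\mu$ and $\nu$. For a measure $\nu$ with mean $\bar y$ we write
\[
\|\nu\|:=\Big(\int|y|^2d\nu\Big)^{\frac12},\qquad
s_p(\nu):=\Big(\int|y-\bar y|^pd\nu\Big)^{\frac1p}.
\]
The Wasserstein distance and the \emph{maximal correlation} of $\mu,\nu\in P_2(\R^d)$ are given by
\[
W_2^2(\mu,\nu):=\min_{\gamma\in\Pi(\mu,\nu)}\int|x-y|^2d\gamma,\qquad
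M(\mu,\nu):=\max_{\gamma\in\Pi(\mu,\nu)}\int\ip xy\,d\gamma .
\]
The two problems have the same solutions, because
\begin{equation}\label{eq:WM}
W_2^2(\mu,\nu)=\|\mu\|^2+\|\nu\|^2-2M(\mu,\nu).
\end{equation}
A plan is optimal if and only if it is concentrated on the subdifferential of a convex function. If $\mu$ has a density, the optimal plan is $\gamma=(id,T)_\#\mu$ with $T=\nabla\varphi$ and $\varphi$ convex. These facts and the gluing lemma can be found in \cite{Villani}. Given approximations $\mu_h,\nu_h$ and a plan $\gamma_h\in\Pi(\mu_h,\nu_h)$, we are interested in $W_2(\gamma,\gamma_h)$ and in the weighted $L^2$ error
\[
\cE(\gamma_h):=\Big(\int|T(x)-y|^2\,d\gamma_h(x,y)\Big)^{\frac12}.
\]

\subsection{Known Error Estimates and Our Contribution}
Let $T$ be $\lambda$-Lipschitz and let $\gamma_h$ be optimal. Building on Gigli \cite{Gigli}, Li and Nochetto \cite[Theorem 3.5]{LN} proved
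\begin{equation}\label{eq:LN}
\cE(\gamma_h)\le 2\lambda^{\frac12}e_h^{\frac12}\big(W_2(\mu,\nu)+e_h\big)^{\frac12}
+\lambda W_2(\mu,\mu_h)+W_2(\nu,\nu_h),
\end{equation}
where $e_h=W_2(\mu,\mu_h)+W_2(\nu,\nu_h)$. For compactly supported measures and $O(h^{-d})$ nodes, this gives the rate $O(h^{1/2})$ \cite[Theorem 5.1]{LN}. Berman \cite{Berman} had found the same rate for a semi-discrete scheme.

Later work follows three lines. First, if $\varphi$ is also uniformly convex, then $\cE(\gamma_h)\le Ce_h$ \cite{MBNW,BM}. Balakrishnan and Manole \cite[Corollary 2]{BM} observed that this extra hypothesis can be dropped when $\nu_h=\nu$, so the difficulty lies in the target. Second, one may assume nothing on $T$ and impose conditions on $\mu$. The sharp $L^2$ bounds are then of order $W_1^{1/4}$ for bounded densities with compact support \cite{Merigot,Ford}, and $W_2^{1/3}$ for uniform measures on convex bodies \cite{OpenAI}. Third, one may keep the Lipschitz assumption and draw $h^{-d}$ nodes at random. For compactly supported densities, Deb, Ghosal and Sen \cite[Corollary 2.3]{DGS} bound the root mean square error of the barycentric projection of $\gamma_h$ by
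\begin{equation}\label{eq:DGS}
Ch^{\frac12}\ \ (d=2),\quad Ch^{\frac34}\ \ (d=3),\quad
Ch|\log h|^{\frac12}\ \ (d=4),\quad Ch\ \ (d\ge5).
\end{equation}

We obtain first order in every dimension, in two steps. We introduce the distance
\begin{equation}\label{eq:Delta}
\Delta(\nu,\nu_h):=\sup_{\|\sigma\|\le1}\big|M(\sigma,\nu)-M(\sigma,\nu_h)\big|,
\end{equation}
which is at most $W_2(\nu,\nu_h)$. Under the hypotheses of \eqref{eq:LN}, Theorem \ref{T:stab} gives
\begin{equation}\label{eq:intro1}
\cE(\gamma_h)\le2\lambda^{\frac12}\Delta(\nu,\nu_h)^{\frac12}\big(s_2(\mu)+W_2(\mu,\mu_h)\big)^{\frac12}
+\lambda W_2(\mu,\mu_h)+2\Delta(\nu,\nu_h).
\end{equation}
The main step is Theorem \ref{T:approx}, which shows that approximation in $\Delta$ has twice the order of approximation in $W_2$. For \emph{every} $\nu\in P_p(\R^d)$ with $p>2$, there is a measure $\nu_h$ with at most $\lceil h^{-d}\rceil$ atoms such that
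\begin{equation}\label{eq:intro2}
\Delta(\nu,\nu_h)\le C_p\,d^3\,s_p(\nu)\,h^2 .
\end{equation}
For this $\nu_h$, any source $\mu$ with a Lipschitz optimal map to $\nu$, and any $\mu_h$ with $W_2(\mu,\mu_h)\le h$, Theorem \ref{T:fully} then yields
\[
\cE(\gamma_h)+W_2(\gamma,\gamma_h)\le Ch .
\]
This order is optimal, and $p=2$ is not admissible. Some adaptation to $\nu$ is necessary: Proposition \ref{P:grid} shows that the rate of \cite{LN} is sharp on Cartesian grids. We stress that \eqref{eq:intro2} is an existence result. It relies on a minimax inequality, and we do not estimate the cost of computing $\nu_h$.

\subsection{Outline}
Section \ref{S:prelim} contains the regularity assumption and the basic properties of $\Delta$. We prove \eqref{eq:intro1} in Section \ref{S:stab} and \eqref{eq:intro2} in Section \ref{S:approx}. Sections \ref{S:semi} and \ref{S:fully} derive error estimates for semi-discrete and fully-discrete schemes, and discuss their sharpness.

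\section{Regularity and a Weak Distance}\label{S:prelim}

Our assumption is that of \cite[Assumption 2.1]{LN}.

\begin{Assumption}[$\lambda$-regularity]
Let $\mu,\nu\in P_2(\R^d)$ and $\lambda>0$. The triple $(\mu,\nu,\varphi)$ is $\lambda$-regular if $\varphi$ and $\frac\lambda2|\cdot|^2-\varphi$ are convex on $\R^d$, and $T=\nabla\varphi$ satisfies $T_\#\mu=\nu$.
\end{Assumption}

In this case $T$ is optimal and $\lambda$-Lipschitz \cite[Lemma 2.3]{LN}, and
\begin{equation}\label{eq:smooth}
0\le\varphi(z)-\varphi(x)-\ip{T(x)}{z-x}\le\frac\lambda2|z-x|^2\qquad\forall\,x,z\in\R^d.
\end{equation}
The Hessian of $\varphi$ may degenerate, so $\nu$ may have an unbounded density or be singular.

Given a finite Borel partition $(V_j)_j$ of $\R^d$, we discard the cells of zero mass and call
\[
\nu':=\sum_j\nu(V_j)\,\delta_{b_j},\qquad b_j:=\frac1{\nu(V_j)}\int_{V_j}y\,d\nu(y),
\]
a \emph{barycentric approximation} of $\nu$. If $Y$ has law $\nu$ and $Y':=b_j$ on $\{Y\in V_j\}$, then $Y'$ has law $\nu'$ and $\E[Y\,|\,Y']=Y'$.

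\begin{Lemma}[properties of $\Delta$]\label{L:Delta}
Let $\sigma,\nu,\nu'\in P_2(\R^d)$.
\begin{enumerate}[(a)]
\item $\Delta$ satisfies the triangle inequality. It is invariant under a common translation of its arguments and homogeneous of degree one under a common dilation. Moreover,
\[
|M(\sigma,\nu)-M(\sigma,\nu')|\le\|\sigma\|\,\Delta(\nu,\nu'),\qquad \Delta(\nu,\nu')\le W_2(\nu,\nu').
\]
\item If $\nu'$ is a barycentric approximation of $\nu$, then
\begin{gather*}
0\le M(\sigma,\nu)-M(\sigma,\nu')\le s_2(\sigma)\,\Delta(\nu,\nu'),\\
\E|Y-Y'|^2=\|\nu\|^2-\|\nu'\|^2\le2s_2(\nu)\,\Delta(\nu,\nu').
\end{gather*}
\end{enumerate}
\end{Lemma}

\begin{proof}
The function $M$ is homogeneous under dilation of either argument, and translating $\nu$ by $a$ adds $\int\ip xa\,d\sigma$ to $M(\sigma,\nu)$. Together with \eqref{eq:Delta}, this gives (a) except for the last inequality. For that one, glue optimal plans to get $(X,Y,Z)$ with marginals $\sigma,\nu,\nu'$ such that $(X,Y)$ and $(Y,Z)$ are optimal. Then $M(\sigma,\nu)-M(\sigma,\nu')\le\E\ip X{Y-Z}\le\|\sigma\|W_2(\nu,\nu')$, and we may exchange $\nu$ and $\nu'$.

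For (b), couple $X\sim\sigma$ optimally with $Y'$, conditionally independently of $Y$ given $Y'$. Then $M(\sigma,\nu')=\E\ip XY\le M(\sigma,\nu)$. Since $\nu$ and $\nu'$ have the same mean, we may center $\sigma$ before applying (a), which gives the upper bound. Finally, assume that $\nu$ is centered and take $\sigma=\nu$. From $M(\nu,\nu')\le\|\nu\|\,\|\nu'\|$ we get $\|\nu\|-\|\nu'\|\le\Delta(\nu,\nu')$, and we multiply by $\|\nu\|+\|\nu'\|\le2s_2(\nu)$.
\end{proof}

Comparing maximal correlations is a known way to characterize the convex order \cite{WZ}, and $\Delta$ is closely related to the Wasserstein projections of \cite{ACJ}. We will not need these connections.

\section{Quantitative Stability in the Weak Distance}\label{S:stab}

The next proof refines the duality argument of \cite{Gigli,LN}. The source is handled as in \cite{BM}. The idea of testing the error in the target only through convex potentials appears in \cite[Theorem 2.1]{DGS}, and the factor $s_2(\mu)$ occurs in \cite[Lemma 8]{WW}.

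\begin{Theorem}[weak stability of transport plans]\label{T:stab}
Let $(\mu,\nu,\varphi)$ be $\lambda$-regular and $\gamma=(id,T)_\#\mu$. For arbitrary $\mu_h,\nu_h\in P_2(\R^d)$ and $\gamma_h\in\Pi(\mu_h,\nu_h)$, set
\[
e:=W_2(\mu,\mu_h),\quad\delta:=\Delta(\nu,\nu_h),\quad
\ve:=\int|x-y|^2d\gamma_h-W_2^2(\mu_h,\nu_h).
\]
Then
\begin{gather}
\cE(\gamma_h)\le2\lambda^{\frac12}\delta^{\frac12}\big(s_2(\mu)+e\big)^{\frac12}+\lambda e+2\delta+(\lambda\ve)^{\frac12},\label{eq:stab}\\
W_2(\gamma,\gamma_h)\le\cE(\gamma_h)+(1+\lambda)e.\label{eq:stabW}
\end{gather}
\end{Theorem}

\begin{proof}
Let $(X,Y)$ have law $\gamma_h$. By \eqref{eq:WM}, $\E\ip XY=M(\mu_h,\nu_h)-\ve/2$. A translation in $x$ therefore changes none of the quantities involved, and we assume that $\mu$ is centered. Then $\|\mu_h\|\le s:=s_2(\mu)+e$.

Let $\varphi^*$ be the Legendre transform of $\varphi$. The number
\[
I:=\int\varphi^*d\nu=\int\big(\ip x{T(x)}-\varphi(x)\big)d\mu
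\]
is finite by \eqref{eq:smooth}. We claim that every $\sigma\in P_2(\R^d)$ satisfies
\begin{equation}\label{eq:gap}
I-\frac\lambda2W_2^2(\mu,\sigma)\le M(\sigma,\nu)-\int\varphi\,d\sigma\le I.
\end{equation}
The upper bound follows from $\ip zy\le\varphi(z)+\varphi^*(y)$. For the lower bound, take an optimal $\alpha\in\Pi(\mu,\sigma)$, note that $M(\sigma,\nu)\ge\int\ip z{T(x)}\,d\alpha(x,z)$, and integrate \eqref{eq:smooth} against $\alpha$.

Now let $Z:=X+\lambda^{-1}(Y-T(X))$ and write $\cE=\cE(\gamma_h)$. From \eqref{eq:smooth} we obtain
\[
\frac1{2\lambda}|Y-T(X)|^2\le\big(\ip ZY-\varphi(Z)\big)-\big(\ip XY-\varphi(X)\big).
\]
The law $\sigma$ of $Z$ satisfies $\|\sigma\|\le s+\cE/\lambda$. Lemma \ref{L:Delta} (properties of $\Delta$) and \eqref{eq:gap} give
\begin{align*}
\E\big[\ip ZY-\varphi(Z)\big]&\le M(\sigma,\nu_h)-\int\varphi\,d\sigma\le I+\Big(s+\frac\cE\lambda\Big)\delta,\\
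\E\big[\ip XY-\varphi(X)\big]&=M(\mu_h,\nu_h)-\int\varphi\,d\mu_h-\frac\ve2\ge I-\frac\lambda2e^2-s\delta-\frac\ve2 .
\end{align*}
Hence $\cE^2\le2\delta\cE+4\lambda s\delta+\lambda^2e^2+\lambda\ve$, which implies \eqref{eq:stab}. The plan $(id,T)_\#\mu_h$ lies within $W_2$-distance $\cE$ of $\gamma_h$ and $(1+\lambda)e$ of $\gamma$, and \eqref{eq:stabW} follows.
\end{proof}

\begin{remark}[comparison with \eqref{eq:LN}]
Since $\delta\le W_2(\nu,\nu_h)$, estimate \eqref{eq:stab} contains a square root bound like \eqref{eq:LN}, with $s_2(\mu)$ in the role of $W_2(\mu,\nu)$. For $\delta=\ve=0$ it reduces to \cite[Corollary 2]{BM}. The choice $T=id$, $\mu_h=\mu=\nu$ gives
\begin{equation}\label{eq:W2Delta}
W_2(\nu,\nu_h)\le2s_2(\nu)^{\frac12}\Delta(\nu,\nu_h)^{\frac12}+2\Delta(\nu,\nu_h).
\end{equation}
Thus $\Delta$ is a metric, and at best it is of order $W_2^2$.
\end{remark}

\section{Second Order Approximation of Measures}\label{S:approx}

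This section is devoted to our main result.

\begin{Theorem}[second order approximation]\label{T:approx}
For each $p>2$ there is a constant $C_p$, depending only on $p$, with the following property. For all integers $d,N\ge1$, every $\nu\in P_p(\R^d)$ has a barycentric approximation $\nu'$ with at most $N$ atoms such that
\[
\Delta(\nu,\nu')\le C_p\,d^3\,s_p(\nu)\,N^{-2/d}.
\]
\end{Theorem}

One convex Lipschitz function on a ball is affine up to $O(N^{-2/d})$ on each of $N$ suitable cells \cite{Dudley}. We need cells that serve all convex functions at once, on average with respect to $\nu$. We will build them from the sections of a single function $\Psi$, which a minimax inequality selects for us.

We write $B_R$ for the closed ball of radius $R$ centered at the origin, $|\cdot|$ for volume, $\omega_d=|B_1|$, and $K^\circ$ for the polar of $K$. A convex body is a compact convex set with nonempty interior. We use three classical results.

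\begin{enumerate}[$\bullet$]
\item \emph{Rogers--Shephard inequality} \cite{RS}: every convex body $K\subset\R^d$ satisfies $|K-K|\le4^d|K|$.
\item \emph{Bourgain--Milman inequality} \cite{BoM}: there is an absolute constant $c\in(0,1]$ such that $|K|\,|K^\circ|\ge c^d\omega_d^2$ for every convex body $K=-K\subset\R^d$.
\item \emph{Ky Fan inequality} \cite{Fan}: let $\cK$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $F:\cK\times\cK\to\R$ be lower semicontinuous in its first argument and concave in its second. Then some $u\in\cK$ satisfies $\sup_wF(u,w)\le\sup_wF(w,w)$.
\end{enumerate}

Our first lemma is a variant of the economic cap covering of B\'ar\'any and Larman \cite{BL}. Counting caps by means of volume products is an idea from polytope approximation \cite{AFM}, and the change of variables in Step 3 is due to Minty \cite{Minty}.

\begin{Lemma}[grouping of sections]\label{L:group}
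Let $\Psi:\R^d\to\R$ be convex, $R,L>0$ and $0<\tau\le RL$. For $i$ in a finite set $I$, let $y_i\in B_R$, $\xi_i\in\partial\Psi(y_i)\cap B_L$, and
\[
S_i:=\big\{z\in B_R:\ \Psi(z)-\Psi(y_i)-\ip{\xi_i}{z-y_i}\le\tau\big\}.
\]
Then $I$ can be split into at most $(C_0d)^d(RL/\tau)^{d/2}$ groups, with $C_0\ge1$ an absolute constant, so that each group $G$ has a convex body $U$ with
\begin{equation}\label{eq:core}
y_i\in U\subset S_i,\qquad|U|\ge\tfrac12|S_i|\qquad\forall\,i\in G.
\end{equation}
\end{Lemma}

\begin{proof}
For $q\in\R^d$, define a convex function on $B_R$ with minimum $\tau$ by
\[
H_q(z):=\tau+\Psi(z)-\ip qz-\min_{B_R}\big(\Psi-\ip q\cdot\big).
\]
With $H_i:=H_{\xi_i}$ we have $H_i(y_i)=\tau$, and $S_i=\{H_i\le2\tau\}$ is a convex body. Set
\[
\theta:=\frac1{32d},\quad K_i:=S_i+B_{\tau/L},\quad
P_i:=\xi_i+\theta\tau(K_i-K_i)^\circ,\quad Q_i:=K_i\times P_i .
\]

\emph{Step 1: Changing the slope.} We claim that
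\begin{equation}\label{eq:tilt}
|H_q-H_i|\le2\theta H_i\quad\text{on }B_R,\qquad\forall\,q\in P_i.
\end{equation}
For $z\in B_R$, convexity shows that $y_i+\frac{\tau}{H_i(z)}(z-y_i)\in S_i$. The definition of $P_i$ then gives $|\ip{q-\xi_i}{z-y_i}|\le\theta H_i(z)$. Thus $\widetilde H:=H_i-\ip{q-\xi_i}{\cdot-y_i}$ satisfies $|\widetilde H-H_i|\le\theta H_i$ and $(1-\theta)\tau\le\min\widetilde H\le\widetilde H(y_i)=\tau$. Since $H_q=\widetilde H+\tau-\min\widetilde H$ and $\tau\le H_i$, the claim follows.

\emph{Step 2: The groups.} Choose a maximal set $J\subset I$ such that the sets $Q_j$, $j\in J$, are pairwise disjoint. Assign each $i\in I$ to one $j\in J$ with $Q_i\cap Q_j\ne\emptyset$. Applying \eqref{eq:tilt} with some $q\in P_i\cap P_j$, we find
\[
aH_i\le H_j\le a^{-1}H_i,\qquad a:=\frac{1-2\theta}{1+2\theta}\ge1-4\theta .
\]
The set $U:=\{H_j\le2a\tau\}$ depends only on $j$, and
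\[
y_i+(2a^2-1)(S_i-y_i)\subset\{H_i\le2a^2\tau\}\subset U\subset S_i .
\]
As $2a^2-1\ge1-16\theta=1-\frac1{2d}$ and $(1-\frac1{2d})^d\ge\frac12$, we obtain \eqref{eq:core}.

\emph{Step 3: Counting.} The Rogers--Shephard and Bourgain--Milman inequalities yield
\begin{equation}\label{eq:Qvol}
|Q_j|=(\theta\tau)^d\,|K_j|\,|(K_j-K_j)^\circ|\ge(c\theta\tau/4)^d\omega_d^2 .
\end{equation}
The union $\Omega:=\bigcup_{j\in J}Q_j$ lies in $B_{2R}\times B_{2L}$, because $\tau/L\le R$ and $K_j-K_j\supset B_{2\tau/L}$. If $(z,q)\in S_i\times P_i$ and $(z',q')\in S_j\times P_j$, then $H_q(z),H_{q'}(z')\le3\tau$ by \eqref{eq:tilt}, and so
\[
\ip{z-z'}{q-q'}=H_q(z')+H_{q'}(z)-H_q(z)-H_{q'}(z')\ge-4\tau .
\]
Moving each of $z,z'$ by at most $\tau/L$ changes the left side by at most $8\tau$. Therefore $\ip{z-z'}{q-q'}\ge-12\tau$ for any two points of $\Omega$.

With $\alpha:=(L/R)^{1/2}$, consider the volume preserving coordinates
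\[
v_\pm:=2^{-1/2}(\alpha z\pm\alpha^{-1}q),\qquad
2\ip{z-z'}{q-q'}=|v_+-v_+'|^2-|v_--v_-'|^2 .
\]
On $\Omega$ we have $|v_+|\le(8RL)^{1/2}$, and each slice of $\Omega$ with $v_+$ fixed has diameter at most $(24\tau)^{1/2}$. By Fubini's theorem, $|\Omega|\le\omega_d^2(192RL\tau)^{d/2}$. Dividing by \eqref{eq:Qvol} gives the asserted bound on the cardinality of $J$.
\end{proof}

\begin{Lemma}[inverse estimate]\label{L:affine}
If $U\subset\R^d$ is a convex body and $\ell$ is affine, then
\[
\max_U\ell-\min_U\ell\le\frac{4d}{|U|}\int_U|\ell|\,dz .
\]
\end{Lemma}

\begin{proof}
We may assume $|\nabla\ell|=1$. Denote the left side by $m$. The two cones with base $U\cap\{\ell=r\}$ and vertices at a minimum and a maximum point of $\ell$ lie in $U$. Hence every such slice has $(d-1)$-dimensional measure at most $d|U|/m$. It follows that $|U\cap\{|\ell|>r\}|\ge(1-2dr/m)|U|$, and we integrate over $0<r<m/(2d)$.
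\end{proof}

We next treat discrete measures. It is essential that the bounds do not depend on the number $n$ of atoms.

\begin{Proposition}[coarsening of discrete measures]\label{P:discrete}
Let $p>2$ and $0<t\le1$. Let $\nu=\sum_{i=1}^ng_i\delta_{y_i}$ be a probability measure with distinct atoms, $g_i>0$ and $\sum_ig_i|y_i|^p\le1$. Then $\nu$ has a barycentric approximation $\nu'$ with at most $(C_p'd)^dt^{-d/2}$ atoms and $\Delta(\nu,\nu')\le99\,d\,t$. The constant $C_p'$ depends only on $p$.
\end{Proposition}

\begin{proof}
Let $\kappa:=\frac12-\frac1p>0$, and let $k_*\ge0$ be the largest integer with $2^{-k_*\kappa}\ge t$. For $0\le k\le k_*$ set
\begin{equation}\label{eq:scales}
R_k:=2^{k/p},\quad L_k:=2^{k/2},\quad\tau_k:=2^kt,
\qquad\text{so that}\quad\frac{R_kL_k}{\tau_k}=\frac{2^{-k\kappa}}t\ge1 .
\end{equation}

\emph{Step 1: Admissible potentials.} Let $\Lambda:=(\min_ig_i)^{-1/2}$. Let $\cK$ consist of the pairs $w=(\psi,\eta)$ in which $\psi:\R^d\to\R$ is convex and $\Lambda$-Lipschitz, $\psi(0)=0$, and $\eta=(\eta_i)_{i=1}^n$ satisfies
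\[
\eta_i\in\partial\psi(y_i),\qquad\sum_ig_i|\eta_i|^2\le1 .
\]
This set is nonempty and convex. By the Arzel\`a--Ascoli theorem it is compact in $C(\R^d)\times\R^{nd}$, where $C(\R^d)$ carries the topology of locally uniform convergence. The constant $\Lambda$ serves only for compactness. For $w\in\cK$ define
\[
D_i^w(z):=\psi(z)-\psi(y_i)-\ip{\eta_i}{z-y_i}\ge0,\qquad
A_i(w):=\max\{1,|y_i|^p,|\eta_i|^2\}.
\]
Then $D_i^w$ depends linearly on $w$, and $\sum_ig_iA_i(w)\le3$.

\emph{Step 2: Selection of one potential.} For $u,w\in\cK$ and indices $i,k$ with $|y_i|\le R_k$, let
\[
S_{ik}(u):=\{z\in B_{R_k}:\ D_i^u(z)\le\tau_k\},\qquad
\beta_{ik}(u,w):=\frac1{|S_{ik}(u)|}\int_{S_{ik}(u)}D_i^w\,dz .
\]
Since $D_i^u(y_i)=0<\tau_k$, the set $S_{ik}(u)$ has positive volume. For the same reason, the level set $\{D_i^u=\tau_k\}$ lies in the boundary of a convex set and has zero volume. Hence $u_m\to u$ implies that the indicator functions of $S_{ik}(u_m)$ converge almost everywhere to that of $S_{ik}(u)$. Thus $\beta_{ik}(\cdot,w)$ is continuous and nonnegative, and
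\[
F(u,w):=\sum_{i=1}^ng_i\sum_{\substack{0\le k\le k_*\\|y_i|\le R_k}}
\mathbf 1_{\{A_i(u)>2^{k-1}\}}\,\beta_{ik}(u,w)
\]
is lower semicontinuous in $u$ and affine in $w$. On the diagonal we have $\beta_{ik}(w,w)\le\tau_k$, whence
\[
F(w,w)\le\sum_ig_i\sum_{k\ge0:\ 2^k<2A_i(w)}2^kt\le4t\sum_ig_iA_i(w)\le12t .
\]
The Ky Fan inequality provides $u=(\Psi,\xi)\in\cK$ such that
\begin{equation}\label{eq:fan}
F(u,w)\le12t\qquad\forall\,w\in\cK .
\end{equation}

\emph{Step 3: The partition.} Split the indices into the sets
\[
I_k:=\{i:\ 2^{k-1}<A_i(u)\le2^k\}\quad(0\le k\le k_*),\qquad
I_\infty:=\{i:\ A_i(u)>2^{k_*}\}.
\]
For $i\in I_k$ we have $|y_i|\le R_k$ and $|\xi_i|\le L_k$. We divide $I_k$ into groups by Lemma \ref{L:group} (grouping of sections), applied with $\Psi,R_k,L_k,\tau_k$, so that $S_i=S_{ik}(u)$. If $I_\infty$ is nonempty, it forms one more group. By \eqref{eq:scales}, the number of groups is at most
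\[
1+(C_0d)^dt^{-d/2}\sum_{k\ge0}2^{-k\kappa d/2}\le(C_p'd)^dt^{-d/2},
\qquad C_p':=\frac{2C_0}{1-2^{-\kappa/2}} .
\]
Let $b_i$ be the barycenter, with respect to $\nu$, of the group containing $i$. We set $\nu':=\sum_ig_i\delta_{b_i}$.

\emph{Step 4: Estimate for an arbitrary potential.} We show that
\begin{equation}\label{eq:cov}
\sum_{i=1}^ng_i\ip{\eta_i}{y_i-b_i}\le99\,d\,t\qquad\forall\,w=(\psi,\eta)\in\cK .
\end{equation}
Let $G\subset I_k$, $k\le k_*$, be a group of mass $m_G$. Let $U$ be as in \eqref{eq:core}, and write $\beta_i:=\beta_{ik}(u,w)$. For $i,j\in G$, the function $\ell:=D_j^w-D_i^w$ is affine with gradient $\eta_i-\eta_j$, and $|\ell|\le D_i^w+D_j^w$. Lemma \ref{L:affine} (inverse estimate) and \eqref{eq:core} imply
\[
\ip{\eta_i-\eta_j}{y_i-y_j}=\ell(y_i)-\ell(y_j)
\le\frac{4d}{|U|}\int_U\big(D_i^w+D_j^w\big)dz\le8d(\beta_i+\beta_j).
\]
Consequently,
\[
\sum_{i\in G}g_i\ip{\eta_i}{y_i-b_i}
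=\frac1{2m_G}\sum_{i,j\in G}g_ig_j\ip{\eta_i-\eta_j}{y_i-y_j}\le8d\sum_{i\in G}g_i\beta_i .
\]
Each $g_i\beta_i$ is one of the nonnegative terms of $F(u,w)$. By \eqref{eq:fan}, these groups together contribute at most $96\,d\,t$.

The mass $m_\infty$ of $I_\infty$ is at most $3\cdot2^{-k_*}$, and $2^{-(k_*+1)\kappa}<t$. Hence $m_\infty^\kappa\le6^\kappa t\le3t$. We use the Cauchy--Schwarz inequality, the fact that the barycenter minimizes the second moment, and H\"older's inequality to get
\[
\sum_{i\in I_\infty}g_i\ip{\eta_i}{y_i-b_i}
\le\Big(\sum_{i\in I_\infty}g_i|y_i|^2\Big)^{\frac12}\le m_\infty^\kappa\le3t .
\]
This proves \eqref{eq:cov}.

\emph{Step 5: Conclusion.} Let $\|\sigma\|\le1$, and let $(X,Y)$ be an optimal coupling of $\sigma$ and $\nu$. There is a proper convex function $\psi_0$ with $X\in\partial\psi_0(Y)$ almost surely. Since subdifferentials are closed and convex, $\eta_i:=\E[X\,|\,Y=y_i]\in\partial\psi_0(y_i)$. Jensen's inequality gives $\sum_ig_i|\eta_i|^2\le1$, and in particular $|\eta_i|\le\Lambda$. The function
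\[
\psi:=\max_i\big(\psi_0(y_i)+\ip{\eta_i}{\cdot-y_i}\big)
\]
agrees with $\psi_0$ at every $y_i$, so $(\psi-\psi(0),\eta)\in\cK$. Replacing $Y$ by the barycenter of its group produces a coupling of $\sigma$ and $\nu'$. Therefore Lemma \ref{L:Delta}(b) and \eqref{eq:cov} yield
\[
0\le M(\sigma,\nu)-M(\sigma,\nu')\le\sum_ig_i\ip{\eta_i}{y_i-b_i}\le99\,d\,t .
\]
The measure $\nu'$ does not depend on $\sigma$, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:approx}]
The case $s_p(\nu)=0$ is trivial. Otherwise we may assume, by Lemma \ref{L:Delta}(a), that $\nu$ is centered and $s_p(\nu)=1$. Let $t:=(C_p'd)^2N^{-2/d}$. If $t>1$, then $\nu'=\delta_0$ satisfies $\Delta(\nu,\nu')\le W_2(\nu,\delta_0)\le1<t$.

Let $t\le1$. Simple functions are dense in $L^2(\nu)$, so $\nu$ has a barycentric approximation $\nu_0$ with $W_2(\nu,\nu_0)\le t$. By Jensen's inequality, $\int|y|^pd\nu_0\le1$. Proposition \ref{P:discrete} (coarsening of discrete measures) gives a barycentric approximation $\nu'$ of $\nu_0$ with at most $N$ atoms. Grouping atoms of $\nu_0$ amounts to merging cells, so $\nu'$ is also a barycentric approximation of $\nu$. Finally,
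\[
\Delta(\nu,\nu')\le W_2(\nu,\nu_0)+\Delta(\nu_0,\nu')\le100\,d\,t .
\]
The theorem holds with $C_p=100(C_p')^2$.
\end{proof}

\begin{remark}[related approximation results]
Combined with Lemma \ref{L:Delta}(b), Theorem \ref{T:approx} implies the classical quantization bound $W_2(\nu,\nu')\le Cs_p(\nu)N^{-1/d}$ \cite[Section 6]{GL}, and it is a second order version of that bound. For Lebesgue measure on a cube, the order $N^{-2/d}$ is known from the quadrature of convex functions \cite{KNP}. Here the measure is arbitrary.
\end{remark}

For $0<h\le1$, we call the measure given by Theorem \ref{T:approx} with $N=\lceil h^{-d}\rceil$ an \emph{adapted approximation} $\nu_h$ of $\nu$. It satisfies
\begin{equation}\label{eq:adapted}
\Delta(\nu,\nu_h)\le C_\nu h^2,\qquad C_\nu:=C_p\,d^3s_p(\nu).
\end{equation}

\section{Error Estimates for Semi-Discrete Schemes}\label{S:semi}

If only $\mu$ is discretized, first order convergence is known from \cite[Corollary 2]{BM}. We consider the other case, in which $\mu$ is kept and $\nu$ is discretized.

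\begin{Theorem}[first order rate for semi-discrete schemes]\label{T:semi}
Let $\nu\in P_p(\R^d)$ with $p>2$, and let $\nu_h$ be an adapted approximation. For every absolutely continuous $\mu$ such that $(\mu,\nu,\varphi)$ is $\lambda$-regular, the optimal map $T_h$ from $\mu$ to $\nu_h$ satisfies
\[
\|T-T_h\|_{L^2(\mu)}\le2\big(\lambda\,s_2(\mu)\,C_\nu\big)^{\frac12}h+2C_\nu h^2 .
\]
\end{Theorem}

\begin{proof}
Apply Theorem \ref{T:stab} (weak stability of transport plans) to $\gamma_h=(id,T_h)_\#\mu$, for which $e=\ve=0$, and insert \eqref{eq:adapted}.
\end{proof}

\begin{remark}[optimality of the order]\label{R:opt}
Let $\nu$ have a bounded density $g$, and let $\nu_h$ be any measure with at most $N$ atoms. The balls of radius $r=(2N\omega_d\|g\|_\infty)^{-1/d}$ around the atoms carry at most half of the mass of $\nu$. Hence $W_2(\nu,\nu_h)\ge r/\sqrt2$. Both $\|T-T_h\|_{L^2(\mu)}$ and $W_2(\gamma,\gamma_h)$ dominate $W_2(\nu,\nu_h)$, so neither can be $o(N^{-1/d})$. By \eqref{eq:W2Delta}, the exponent $2/d$ in Theorem \ref{T:approx} is optimal too.
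\end{remark}

\begin{remark}[optimality of the moment condition]
No rate depending only on second moments is possible. Let $\nu$ have mass $4^{-k}/(2N)$ at $2^ke_1$ for $1\le k\le2N$, and the remaining mass at the origin, so that $\|\nu\|=1$. Any $N$ points miss at least $N$ of the disjoint balls with center $2^ke_1$ and radius $2^k/4$. Thus $W_2^2(\nu,\nu_h)\ge1/32$ for every $\nu_h$ with at most $N$ atoms.
\end{remark}

\section{Error Estimates for Fully-Discrete Schemes}\label{S:fully}

Now let $\mu_h=\sum_if_i\delta_{x_i}$ with $f_i>0$, and $\nu_h=\sum_jg_j\delta_{y_j}$. A plan $\gamma_h\in\Pi(\mu_h,\nu_h)$ is a matrix $(\gamma_{h,ij})$, and its barycentric projection is $T_h(x_i):=f_i^{-1}\sum_j\gamma_{h,ij}\,y_j$. The next theorem doubles the order in all three estimates of \cite[Theorem 5.1]{LN}.

\begin{Theorem}[first order rate for fully-discrete schemes]\label{T:fully}
Let $\nu\in P_p(\R^d)$ with $p>2$, and let $\nu_h$ be an adapted approximation. Let $(\mu,\nu,\varphi)$ be $\lambda$-regular, and suppose that $\mu_h$ and $\gamma_h\in\Pi(\mu_h,\nu_h)$ satisfy
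\[
W_2(\mu,\mu_h)\le C_1h,\qquad
\sum_{i,j}\gamma_{h,ij}|x_i-y_j|^2-W_2^2(\mu_h,\nu_h)\le C_2h^2 .
\]
Then
\begin{gather*}
\Big(\sum_if_i|T(x_i)-T_h(x_i)|^2\Big)^{\frac12}
\le\Big(\sum_{i,j}\gamma_{h,ij}|T(x_i)-y_j|^2\Big)^{\frac12}\le Ch,\\
W_2(\gamma,\gamma_h)\le\big(C+(1+\lambda)C_1\big)h,
\end{gather*}
where $C=2\big(\lambda C_\nu(s_2(\mu)+C_1)\big)^{1/2}+\lambda C_1+2C_\nu+(\lambda C_2)^{1/2}$.
\end{Theorem}

\begin{proof}
The first inequality is Jensen's. The others are \eqref{eq:stab} and \eqref{eq:stabW} with $e\le C_1h$, $\delta\le C_\nu h^2$, $\ve\le C_2h^2$ and $h\le1$.
\end{proof}

The source needs no adaptation, so the Voronoi approximation of \cite{LN} is admissible when $\mu$ has compact support. The tolerance $h^2$ for the linear program is stricter than in \cite{LN}. It cannot be relaxed, since $\cE(\gamma_h)^2=\ve$ when $T=id$ and $\mu_h=\nu_h$.

We next show that the theorem fails if the target is discretized on a Cartesian grid, even for a uniform source and smooth maps.

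\begin{Proposition}[sharp rate on Cartesian grids]\label{P:grid}
Let $d\ge2$, $0<h\le1$, and let $\mu$ be uniform on $[-1,1]^d$. There are two $\frac32$-regular triples $(\mu,\nu_\pm,\varphi_\pm)$ such that $\nu_\pm$ are absolutely continuous, are supported in $[-2,2]^d$, and give the same mass to each Voronoi cell of $h\mathbb Z^d$. For every plan $\gamma_h$ with first marginal $\mu_h\in P_2(\R^d)$, the errors $\cE_\pm$ with respect to $T_\pm=\nabla\varphi_\pm$ satisfy
\[
\max_\pm\cE_\pm(\gamma_h)\ge\frac1{16}h^{\frac12}-\frac12W_2(\mu,\mu_h).
\]
\end{Proposition}

\begin{proof}
Let $r:=\frac12h^{1/2}$ and
\[
\varphi_\pm(x):=\frac12\sum_{k\ne2}x_k^2+\frac{r^2}2\Big(x_2^2\pm\sin\frac{x_1}r\,\sin x_2\Big),
\qquad\nu_\pm:=(T_\pm)_\#\mu .
\]
Then $D^2\varphi_\pm=A(I\pm\frac12H)A$, where $A=\operatorname{diag}(1,r,1,\dots,1)$. The symmetric matrix $H$ vanishes outside its upper left $2\times2$ block, whose eigenvalues are $\cos(x_1/r+x_2)$ and $-\cos(x_1/r-x_2)$. Hence $0<D^2\varphi_\pm\le\frac32I$, the measures $\nu_\pm$ have densities, and $T_+-T_-$ is $1$-Lipschitz.

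Both targets are supported in $[-2,2]^d\cap\{|y_2|\le\frac32r^2\}$, and $\frac32r^2<\frac h2$. The reflection $y_2\mapsto-y_2$ exchanges $\nu_+$ and $\nu_-$ and preserves every cell that meets this slab. The cell masses therefore agree.

The first component of $T_+-T_-$ is $r\cos(x_1/r)\sin x_2$. The averages of $\cos^2(x_1/r)$ and $\sin^2x_2$ over $[-1,1]$ exceed $\frac14$, so $\|T_+-T_-\|_{L^2(\mu)}\ge r/4$. We conclude from
\[
\cE_+(\gamma_h)+\cE_-(\gamma_h)\ge\|T_+-T_-\|_{L^2(\mu_h)}\ge\frac r4-W_2(\mu,\mu_h).\qedhere
\]
\end{proof}

A scheme that sees $\nu$ only through its cell masses returns the same plan for $\nu_+$ and $\nu_-$. If $W_2(\mu,\mu_h)=O(h)$, its worst-case error is thus at least of order $h^{1/2}$. In particular, the square root in \eqref{eq:LN} and \eqref{eq:stab} cannot be removed.

Adapted approximations remain useful when $T$ is discontinuous. The passage from the duality gap to the $L^1$ error in the next proof follows the idea of the coercivity estimates in \cite{Merigot,Ford}.

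\begin{Corollary}[rates without regularity of the map]\label{C:rough}
Let $\mu,\nu\in P_p(\R^d)$ with $p>2$, and let $\mu_h,\nu_h$ be adapted approximations. Then
\begin{equation}\label{eq:cost}
|W_2^2(\mu,\nu)-W_2^2(\mu_h,\nu_h)|\le2\max\{s_2(\mu),s_2(\nu)\}\,(C_\mu+C_\nu)\,h^2 .
\end{equation}
Suppose in addition that $\mu$ has a bounded density $f$ and that $\mu,\nu$ are supported in $B_R$. Then every optimal $\gamma_h\in\Pi(\mu_h,\nu_h)$ satisfies $W_1(\gamma,\gamma_h)\le Ch$, where $C$ depends only on $d,p,R$ and $\|f\|_\infty$.
\end{Corollary}

\begin{proof}
By Lemma \ref{L:Delta}(b) and \eqref{eq:adapted}, the two quantities
\[
\|\mu\|^2+\|\nu\|^2-\|\mu_h\|^2-\|\nu_h\|^2,\qquad2M(\mu,\nu)-2M(\mu_h,\nu_h)
\]
lie between $0$ and the right side of \eqref{eq:cost}. Now \eqref{eq:cost} follows from \eqref{eq:WM}.

For the second claim, choose the convex potential $\varphi$ to be $R$-Lipschitz on $\R^d$. Let $X\sim\mu$, let $X'$ be the barycenter of its cell, and let $(X',Y)\sim\gamma_h$ with $Y$ conditionally independent of $X$ given $X'$. Then $\E\ip XY=M(\mu_h,\nu_h)$, and $\int\varphi^*d\nu_h\le\int\varphi^*d\nu$ by Jensen's inequality. Hence $G:=\varphi(X)+\varphi^*(Y)-\ip XY\ge0$ satisfies
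\[
\E G\le M(\mu,\nu)-M(\mu_h,\nu_h)\le Ch^2 .
\]
For every $v\in\R^d$, the definition of $\varphi^*$ gives $\ip Yv\le G+\varphi(X+v)-\varphi(X)$, while convexity gives $-\ip{T(X)}v\le\varphi(X-v)-\varphi(X)$. Adding these with $v=\pm he_k$, we get
\[
h\,|Y_k-T_k(X)|\le G+\varphi(X+he_k)-2\varphi(X)+\varphi(X-he_k).
\]
The second difference is nonnegative, and its integral along any line parallel to $e_k$ is at most $2Rh^2$. Its expectation is therefore at most $(2R)^d\|f\|_\infty h^2$, whence $\E|Y-T(X)|\le Ch$. Finally, $\E|X-X'|\le Ch$ by Lemma \ref{L:Delta}(b).
\end{proof}

We close by comparing these estimates with the nearest earlier ones.

\begin{enumerate}[$\bullet$]
\item The linear estimate of \cite{BM} holds for arbitrary $\nu_h$, but its constant blows up as the uniform convexity of $\varphi$ is lost. Proposition \ref{P:grid} shows that this is unavoidable. The constants in Theorems \ref{T:semi} and \ref{T:fully} depend on the continuous problem only through $d$, $p$, $\lambda$ and two moments.

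\item For compact supports and $d\ge5$, independent samples already achieve the order $h$ in \eqref{eq:DGS}, and the order $h^2$ for the cost \cite{Chizat}. They do not achieve Theorem \ref{T:semi} in general. Indeed, for $T=id$ the error is $W_2(\nu,\nu_h)$. With $N$ samples, this is at least of order $N^{-1/4}$ if $\nu$ has two separated components. It is at least of order $N^{1/p-1/2}$ if $\nu$ has mass $1/N$ at distance $N^{1/p}$ from the rest of its support. The first rate is slower than $N^{-1/d}$ for $d\le3$, and the second is slower in every dimension when $p$ is close to $2$.

\item Under the hypotheses of the second part of Corollary \ref{C:rough}, the sharp stability estimate of \cite{Ford} gives $W_2(\gamma,\gamma_h)\le Ch^{1/4}$ for arbitrary approximations of accuracy $h$. Since the supports are bounded, our $W_1$ bound implies $W_2(\gamma,\gamma_h)\le Ch^{1/2}$ for adapted ones.
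\end{enumerate}

An adapted approximation is chosen once for $\nu$ and then serves every source. Whether it can be computed at a cost comparable to that of one discrete transport problem remains open.

\end{document}
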